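\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{cor}{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\calE}{\mathcal{E}}
\newcommand{\calM}{\mathcal{M}}
\newcommand{\eps}{\varepsilon}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\be}{\mathbf{e}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\sd}{sd}
\DeclareMathOperator{\dist}{dist}

\title{\bf Slow relaxation of the circular unitary ensemble in commensurate oscillatory potentials}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study Dyson Brownian motion for $N$ eigenvalues on the unit circle in a bounded potential with $\Lambda$ periods, where $\Lambda$ is comparable to $N$. Baik showed that the equilibrium correlation functions are simple modifications of those of the circular unitary ensemble (CUE). We show that this closeness does not extend to the dynamics. Suppose that $N/\Lambda$ is a fixed integer $n$ and that the $n$th orthogonal polynomial of one period has a nonzero constant term. Then the spectral gap and the mobility are smaller than those of the CUE by a factor of at least $cN^{\delta}$, with $\delta>0$. This applies to a cosine potential of any nonzero amplitude, and $\delta$ can be taken close to $1$ when the amplitude is large. In the other direction, the mobility is always at least $cN^{-2}$, and it is of order one when $N/\Lambda$ stays away from the integers.
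\end{abstract}

\section{Introduction and results}

The eigenvalues of a random unitary matrix are the equilibrium state of a system of diffusing particles \cite{Dyson}. This system reaches equilibrium quickly, and fast relaxation is one of the main tools in proofs of universality \cite{ESY}.

In this paper we ask whether fast relaxation survives a bounded potential that oscillates on the scale of the eigenvalue spacing. We find that an arbitrarily weak potential can lengthen the relaxation time by a power of the matrix size.

Let $V$ be a bounded measurable real function on the unit circle and set $w=e^{-V}$. After adding a constant to $V$, we have $1\le w\le T$ for some $T$. Let $U$ be a random unitary matrix whose eigenvalue density is
\begin{equation}\label{eq:density}
 \frac1{Z_{N}} \prod_{1\le a<b\le N} |e^{i\theta_a}-e^{i\theta_b}|^2 \prod_{a=1}^{N} w(e^{i\Lambda\theta_a}),
 \qquad \Lambda\in\mathbb N.
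\end{equation}
For smooth $V$, this is the reversible law of the Dyson Brownian motion
\begin{equation}\label{eq:dbm}
 d\theta_a=\sqrt2\,dB_a+\bigg[\sum_{b\ne a}\cot\frac{\theta_a-\theta_b}2-\frac{d}{d\theta_a}V(e^{i\Lambda\theta_a})\bigg]d\tau ,
\end{equation}
whose Dirichlet form is $\calE(F)=\E\sum_a|\partial_{\theta_a}F|^2$. For any bounded $V$, the \emph{spectral gap} and the \emph{mobility} are
\begin{equation}\label{eq:def}
 \gamma_{N,\Lambda}=\inf_F\frac{\calE(F)}{\Var F},\qquad
 D_{N,\Lambda}=\frac1N\inf_F\E\sum_{a=1}^N(1+\partial_{\theta_a}F)^2 .
\end{equation}
Here $F$ runs over the real symmetric Lipschitz functions of the eigenvalues. Allowing complex $F$ does not change the first infimum. The second is the usual variational expression for the diffusion constant of $\theta_1+\dots+\theta_N$, normalized by its value for constant $V$. For the CUE, that is, for constant $V$, we have $\gamma_{N,\Lambda}=N$ and $D_{N,\Lambda}=1$.

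The ensemble~\eqref{eq:density} was introduced by Forrester \cite{Forrester} for $\Lambda=N$. Baik \cite{Baik} computed all of its correlation functions for rational $N/\Lambda$. When $\Lambda$ is a multiple of $N$, his $m$-point function is that of the CUE times $\prod_{a=1}^m w(e^{i\Lambda\theta_a})$, with $w$ normalized to have mean one. In particular it is within a factor $T^m$ of the CUE value for every $N$. One may hope to improve this comparison so that it also covers the quantities~\eqref{eq:def}. We show that this is impossible.

To state the results, write $N=n\Lambda+k$ with $n\ge1$ and $|k|\le\Lambda/2$. We use the following notation:
\begin{itemize}
\item $\eps=(|k|+1)/\Lambda$ measures the distance from an integer number of eigenvalues per period;
\item $\alpha=|\pi_n(0)|\in[0,1)$, where $\pi_n$ is the monic orthogonal polynomial of degree $n$ for the weight $w(e^{i\theta})$.
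\end{itemize}
For $n=1$ we have $\alpha=|\int e^{i\theta}w\,d\theta|/\int w\,d\theta$. We prove in Theorems~\ref{thm:upper} and~\ref{thm:lower} that if $V$ and $n$ are fixed, $\alpha>0$ and $N,\Lambda\ge3$, then for some $\delta>0$
\begin{equation}\label{eq:summary}
 \gamma_{N,\Lambda}\le CN\eps^{\delta},\qquad c\,\eps^2\le D_{N,\Lambda}\le C\eps^{\delta}.
\end{equation}
Any $\delta<1$ is allowed once $\alpha$ is close enough to $1$. For instance, let $V(e^{i\theta})=-t\cos\theta$ with any $t>0$. The cases $\Lambda=N$ and $\Lambda=2N$ are described by the same formula in \cite{Baik}. Yet the mobility decays as a power of $N$ in the first case and is bounded below in the second.

Sharp Poincar\'e inequalities are known for log-gases on the line in uniformly convex potentials \cite{CL}, but the potential in~\eqref{eq:dbm} has negative second derivatives of order $N^2$. The only earlier bounds for~\eqref{eq:def} that we know of are the elementary ones. The test functions $\det U$ and $0$ give $\gamma_{N,\Lambda}\le N/(1-\alpha^2)$ and $D_{N,\Lambda}\le1$. Comparing densities gives $\gamma_{N,\Lambda}\ge NT^{-N}$ and $D_{N,\Lambda}\ge T^{-N}$.

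Although the potential has only one length scale, it creates a barrier on every scale between the period and the whole circle when $k=0$ and $\alpha>0$. We detect the barriers with a local form of the twist observable of \cite{Resta}. We then build a test function that gains a constant factor from each scale. The principle that barriers on many scales produce anomalous slow diffusion is that of perpetual homogenization \cite{Owhadi}, which concerns a single particle in a potential with many scales. A related renormalization of the mobility appears in the physics of the roughening transition \cite{CW}. To pass from one scale to the next we need a law of large numbers that is uniform in the scale. It is provided by Lemma~\ref{lem:var}, which we have not found in the literature.

We do not determine the optimal exponent in~\eqref{eq:summary}. We also leave open whether $\gamma_{N,\Lambda}$ is of order $N$ when $N/\Lambda$ stays away from the integers, and whether there is any slowdown when $\alpha=0$.

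\subsection{Orthogonal polynomials}

From now on we use the variable $x=\Lambda\theta/2\pi\in\R/\Lambda\Z$, with distance $d(x,y)$, and gradients $\nabla$ are taken in $(x_1,\dots,x_N)$. We write $z(x)=e^{2\pi ix/\Lambda}$ and $w(x)=w(e^{2\pi ix})$, so the weight has period one.

The points $x_j$ form a determinantal process. Its kernel $K$ is the orthogonal projection in $L^2(dx)$ onto the functions $p(z(x))\sqrt{w(x)}$ with $\deg p<N$. We will use the standard bound
\begin{equation}\label{eq:exp}
 \E\prod_j(1+g(x_j))=\det(1+gK)\le\exp\int g(x)K(x,x)\,dx,\qquad g\ge0.
\end{equation}

By \cite[Lemma 1]{Baik}, the monic orthogonal polynomial of degree $q\Lambda+j$, $0\le j<\Lambda$, for the weight $w(e^{i\Lambda\theta})$ is $z^j\pi_q(z^\Lambda)$. Hence the modulus of each orthonormal function has period one in $x$, and so does $K(x,x)$. Heine's formula gives
\begin{equation}\label{eq:det}
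 |\E\det U|=\alpha\ \text{ if }k=0,\qquad \E\det U=0\ \text{ if }k\neq0.
\end{equation}

Suppose that $k=0$. Let $\varphi(x)$ be the multiple of $\pi_n(e^{2\pi ix})\sqrt{w(x)}$ that has norm one in $L^2[0,1]$, and let $\varphi^*(x)=e^{2\pi inx}\overline{\varphi(x)}$. Their inner product has modulus $\alpha$. The Christoffel--Darboux formula gives, as in \cite[Theorem 1]{Baik},
\begin{equation}\label{eq:CD}
 |K(x,y)|^2=\frac{H(x,y)}{\Lambda^2|z(x)-z(y)|^2},\qquad
 H(x,y)=\big|\varphi^*(x)\overline{\varphi^*(y)}-\varphi(x)\overline{\varphi(y)}\big|^2 .
\end{equation}
The function $H$ has period one in each variable, and its integral over a unit square is $2(1-\alpha^2)$.

Let $g$ be a complex function that is supported in an arc of length $\ell\in[1,\Lambda)$ and has Lipschitz constant at most $1/\ell$. The ratio $|g(x)-g(y)|/d(x,y)$ is at most $2/(\ell+d(x,y))$, and it vanishes unless $x$ or $y$ lies in the arc. Also $\Lambda|z(x)-z(y)|\ge4d(x,y)$. Summing over unit squares and using $\sum_{j\ge0}\ell/(\ell+j)^2\le2$, we obtain
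\begin{equation}\label{eq:linvar}
 \Var\sum_jg(x_j)=\frac12\iint|g(x)-g(y)|^2|K(x,y)|^2\,dx\,dy\le A(1-\alpha^2)
\end{equation}
for $k=0$, where $A$ is an absolute constant.

For an arc $B=[a,a+\ell)$, define its \emph{phase} by
\begin{equation}
 \phi_B=\sum_{x_j\in B}\frac{x_j-a}{\ell}\pmod 1 .
\end{equation}
It does not jump when a point enters or leaves $B$. It is Lipschitz, with $\partial_j\phi_B=1_B(x_j)/\ell$. The next lemma says that the phase has a preferred value even when the arc is very long.

\begin{lemma}\label{lem:lock}
Suppose that $\alpha>0$. There are $m\in(0,1)$, $\ell_0\ge1$ and an integer $J_0\ge2$, depending only on $\alpha$, such that
\begin{equation}\label{eq:range}
 |\E e^{2\pi i\phi_B}|\ge m\qquad\text{whenever}\qquad \ell_0\le|B|\le\frac1{J_0\eps}.
\end{equation}
Moreover $m\to1$ as $\alpha\to1$.
\end{lemma}

\begin{proof}
Let $u(x)=e^{2\pi i(x-a)/\ell}$ on $B$ and $u=1$ elsewhere. Let $\calM(u)$ be the matrix of the form $\int u\,p\,\overline q\,w\,dx$ in the basis of orthonormal polynomials of degree less than $N$. It is a contraction, and $\E e^{2\pi i\phi_B}=\E\prod_ju(x_j)=\det\calM(u)$.

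First let $k=0$. We recall two facts on Verblunsky coefficients \cite[Theorem 1.5.5 and Section 2.2]{Simon}. The $j$th moment of a probability measure on the circle depends only on the first $j$ coefficients, and it is an affine function of the last of them. A list of $n-1$ numbers in the open disc, followed by one on the circle, is the list of coefficients of a measure with exactly $n$ atoms.

The $n$th coefficient of $w(e^{i\theta})d\theta$ is $\alpha\zeta$ for some $|\zeta|=1$. Replace it by $\pm\zeta$, and keep the earlier coefficients and the total mass. The two resulting measures have the same moments as $w\,d\theta$ up to order $n-1$. Their mixture with weights $(1\pm\alpha)/2$ has the same moments up to order $n$.

Repeating these measures periodically, we get measures $\sigma_\pm$ on $\R/\Lambda\Z$, each with $N$ atoms. The moments of a measure of period one vanish unless the order is a multiple of $\Lambda$. Hence $\sigma_\pm$ and $w\,dx$ have the same moments of order less than $N$, while the mixture and $w\,dx$ have the same moments of order less than $N+\Lambda$.

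Define $\calM_\pm$ like $\calM$, with $\sigma_\pm$ in place of $w\,dx$. Our $N$ polynomials form an orthonormal basis of the $N$-dimensional space $L^2(\sigma_\pm)$, so the matrices $\calM_\pm(u)$ are unitary. For a trigonometric polynomial $v$ in $z$ of degree at most $\Lambda$, we have
\[
 \calM(v)=\frac{1+\alpha}2\calM_+(v)+\frac{1-\alpha}2\calM_-(v).
\]
The Lipschitz constant of $u$ in the variable $\theta$ is $\Lambda/\ell$. By Jackson's theorem we can choose $v$ with $\|u-v\|_\infty\le C_0/\ell$, where $C_0$ is absolute. Therefore the singular values $s_j$ of $\calM(u)$ satisfy
\[
 s_j\ge\frac{1+\alpha}2-\frac{1-\alpha}2-\frac{2C_0}\ell\ge\frac\alpha2
 \qquad\text{for }\ell\ge\ell_0:=\max(1,4C_0/\alpha).
\]
On the other hand, $\sum_j(1-s_j^2)=\Var\sum_ju(x_j)\le4\pi^2A(1-\alpha^2)$, by~\eqref{eq:linvar} with $g=(u-1)/2\pi$. Since $-\log s^2\le(1-s^2)/s^2$, it follows that
\[
 |\det\calM(u)|\ge m_0:=\exp\big(-8\pi^2A(1-\alpha^2)/\alpha^2\big).
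\]

Now let $k\ne0$. Increasing the number of points by one borders the matrix $\calM=\calM(u)$ by a column $b$, a row $b'$ and a corner entry $b''$. The new determinant is $b''\det\calM-b'\operatorname{adj}(\calM)b$, and $\|\operatorname{adj}\calM\|\le1$. By periodicity, the squared modulus of the new orthonormal function has mass $\mu\le2\ell/\Lambda$ on $B$. Since $u-1$ is supported in $B$, we get $|b''-1|\le2\mu$ and $\|b\|,\|b'\|\le2\sqrt\mu$. So the determinant changes by at most $12\ell/\Lambda$. The total change between $n\Lambda$ and $N$ points is at most $12|k|\ell/\Lambda\le12/J_0$. We take $m=m_0^2$ and $J_0\ge12/(m_0-m)$.
\end{proof}

\subsection{Sums of local functions}

Let $B$ be a finite union of arcs. A \emph{local function of $B$} is a bounded real function of the set of points in $B$ that is continuous at almost every $(x_1,\dots,x_N)$.

For linear statistics, the next inequality is immediate from the formula in~\eqref{eq:linvar}. For general functions, the known covariance bounds, such as those in \cite{PDL}, involve the supremum of the function or of its increments. We need a bound that involves only variances.

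\begin{lemma}\label{lem:var}
If $G_1,\dots,G_M$ are local functions of disjoint sets, then
\begin{equation}\label{eq:var}
 \Var\sum_{i}G_i\le2\sum_i\Var G_i .
\end{equation}
The same holds for every determinantal process with Hermitian kernel on a finite set.
\end{lemma}

\begin{proof}
If we approximate $w\,dx$ weakly by measures of finite support, the corresponding ensembles are determinantal and converge weakly to~\eqref{eq:density}. So it suffices to treat a process $X$ on a finite set with kernel $0\le K\le1$. Let $G_i$ depend on $X\cap B_i$, and let $K_{ij}$ be the block of $K$ indexed by $B_i\times B_j$. Since $K^2\le K$,
\begin{equation}\label{eq:rows}
 \sum_{j\ne i}K_{ij}K_{ji}\le S_i^2,\qquad S_i:=(K_{ii}-K_{ii}^2)^{1/2}.
\end{equation}

For a function $a>-1$ on $B_i$, viewed also as a diagonal matrix, let $P_a=\prod_{x\in X\cap B_i}(1+a(x))$. Then $\E P_a=\det(1+aK_{ii})>0$, and the matrix $\hat a=(1+aK_{ii})^{-1}a$ is Hermitian. If $b>-1$ is a function on $B_j$ with $j\ne i$, the Schur complement formula gives
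\[
 \E P_aP_b=\E P_a\,\E P_b\,\det(1-\hat aK_{ij}\hat bK_{ji}).
\]
The $P_a$ span the real functions of $X\cap B_i$. Fix a finite expansion $G_i=\sum_ac_aP_a$, and define Hermitian operators on the exterior powers of $\mathbb C^{B_i}$ by $\Gamma_{i,r}=\sum_ac_a(\E P_a)\wedge^r\hat a$. Then $\Gamma_{i,0}=\E G_i$. From $\det(1+Y)=\sum_r\tr\wedge^rY$ we get
\begin{equation}\label{eq:cov}
 \Cov(G_i,G_j)=\sum_{r\ge1}(-1)^r\tr\big(\Gamma_{i,r}\,(\wedge^rK_{ij})\,\Gamma_{j,r}\,(\wedge^rK_{ji})\big).
\end{equation}

For a matrix $Y\ge0$ on $\mathbb C^{B_i}$, set
\[
 Q_i(Y)=\sum_{r\ge1}\tr\big(\Gamma_{i,r}(\wedge^rY)^{1/2}\,\Gamma_{i,r}(\wedge^rY)^{1/2}\big)\ge0.
\]
Any matrix $L$ can be written as $(LL^*)^{1/4}O(L^*L)^{1/4}$ with $\|O\|\le1$. We use this for $L=\wedge^rK_{ij}$ in~\eqref{eq:cov}. The Cauchy--Schwarz inequality for the Hilbert--Schmidt norm then gives
\begin{equation}\label{eq:CS}
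 2|\Cov(G_i,G_j)|\le Q_i(K_{ij}K_{ji})+Q_j(K_{ji}K_{ij}).
\end{equation}

The Wigner--Yanase theorem (see \cite[Theorem 1]{Lieb}) states that for Hermitian $\Gamma$ the function $Z\mapsto\tr(\Gamma Z^{1/2}\Gamma Z^{1/2})$ is concave on $Z\ge0$. This function is also nonnegative and homogeneous of degree one, so it is superadditive and increasing. Expanding the tensor power shows that $\wedge^r(Y+Y')\ge\wedge^rY+\wedge^rY'$ for $Y,Y'\ge0$ and $r\ge1$. Hence $Q_i$ is superadditive and increasing. By~\eqref{eq:rows} and~\eqref{eq:CS},
\[
 \sum_{i}\sum_{j\ne i}|\Cov(G_i,G_j)|\le\sum_iQ_i(S_i^2).
\]

It remains to show that $Q_i(S_i^2)\le\Var G_i$. We use the usual dilation of a kernel to a projection (see \cite{Lyons}). Consider the determinantal process on two copies of $B_i$ with kernel $\left(\begin{smallmatrix}K_{ii}&S_i\\S_i&1-K_{ii}\end{smallmatrix}\right)$. Let $X'$ be the set of occupied sites of the first copy, and $X''$ the set of vacant sites of the second. For functions $a,b>-1$ on $B_i$, the variable $P_b(X'')$ is $\det(1+b)$ times the product of $(1+b)^{-1}$ over the occupied sites of the second copy. Thus
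\[
 \E P_a(X')P_b(X'')=\det\begin{pmatrix}1+aK_{ii}&aS_i\\-bS_i&1+bK_{ii}\end{pmatrix}
 =\E P_a\,\E P_b\,\det(1+\hat aS_i\hat bS_i).
\]
In particular $X'$ and $X''$ both have the law of $X\cap B_i$. Expanding the last determinant, we find that $Q_i(S_i^2)=\Cov(G_i(X'),G_i(X''))\le\Var G_i$.
\end{proof}

Lemma~\ref{lem:var} implies an inequality of Rosenthal type for higher moments. It is needed only to bring $\delta$ close to $1$. We write $\|\cdot\|_r$ for the $L^r$ norm of a random variable.

\begin{lemma}\label{lem:ros}
Let $r\ge2$ be a power of $2$. Let $G_1,\dots,G_M\ge0$ be local functions of disjoint sets, and let $Z=\sum_iG_i$. Then $\|Z\|_r\le C_r\big(\E Z+\|\max_iG_i\|_r\big)$, where $C_r$ depends only on $r$.
\end{lemma}

\begin{proof}
Split the indices into three groups, with partial sums $Z_1,Z_2,Z_3$, and let $Y_a=Z_a^{r/2}$. By Lemma~\ref{lem:var},
\[
 \sum_a\Var Y_a\le3\sum_a\Var Y_a-\Var\sum_aY_a=\sum_{a<b}\Var(Y_a-Y_b).
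\]
We have $\sum_aY_a^2\ge3^{1-r}Z^r$, $\sum_aY_a\le Z^{r/2}$ and $|Y_a-Y_b|\le\frac r2Z^{r/2-1}|Z_a-Z_b|$. Hence
\[
 3^{1-r}\E Z^r\le(\E Z^{r/2})^2+\frac{r^2}4\,\E\Big[Z^{r-2}\sum_{a<b}(Z_a-Z_b)^2\Big].
\]
The average of the inner sum over the $3^M$ splittings is $2\sum_iG_i^2\le2Z\max_iG_i$. We apply H\"older's inequality and divide by $\|Z\|_r^{r-1}$ to get
\[
 3^{1-r}\|Z\|_r\le\|Z\|_{r/2}+\frac{r^2}2\|\max_iG_i\|_r .
\]
Iterating this proves the lemma.
\end{proof}

\subsection{Spectral gap}

We now correct the phase of an arc so that its gradient becomes small in mean square.

\begin{lemma}\label{lem:corr}
Suppose that $\alpha>0$. There are $\delta=\delta(\alpha)>0$ and $C=C(\alpha,n,\delta)$ with the following property. For every arc $B$ in the range~\eqref{eq:range}, there is a Lipschitz local function $R_B$ of $B$ such that
\begin{equation}\label{eq:corr}
 \Var R_B\le1,\qquad |B|\,\E|\nabla\phi_B+\nabla R_B|^2\le C|B|^{-\delta}.
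\end{equation}
Any given $\delta<1$ can be used when $\alpha$ is close enough to $1$.
\end{lemma}

\begin{proof}
Fix an integer $M\ge32$ and a $C^1$ function $\psi$ of period one with $\psi(0)=0$ and $|\psi'|\le1$. Both will be chosen below. Set $\eta=\sqrt{2/M}\le1/4$. Divide the given arc into $M$ equal arcs, its children, and continue until the lengths lie in $[\ell_0,M\ell_0)$. The last arcs have height $0$, their parents have height $1$, and so on. In the rest of the proof, $B$ denotes any arc of this tree. By Lemma~\ref{lem:lock} there is a number $c_B$ with $\E\cos2\pi(\phi_B-c_B)\ge m$.

At height $0$ set $R_B=0$. At greater heights set
\begin{equation}
 R_B=\overline R_B+\psi(\xi_B),\qquad \xi_B=\phi_B-c_B+\overline R_B-\E\overline R_B\pmod1,
\end{equation}
where a bar denotes the average over the children of $B$. By induction, $R_B$ is a Lipschitz local function of $B$.

We first bound its standard deviation, which we denote by $\sd$. Put $\beta=\sqrt{(1-m)/8}$. Since $1-\cos2\pi s\ge8\dist(s,\Z)^2$, we have $\|\dist(\phi_B-c_B,\Z)\|_2\le\beta$. Suppose that $\sd R_{B'}\le2\beta$ for all children $B'$ of $B$. Lemma~\ref{lem:var} gives $\sd\overline R_B\le2\eta\beta\le\beta/2$. Therefore
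\begin{equation}\label{eq:xi}
 \|\dist(\xi_B,\Z)\|_2\le\tfrac32\beta,\qquad \E\cos2\pi\xi_B\ge m-2\pi\eta .
\end{equation}
As $|\psi(s)|\le\dist(s,\Z)$, we get $\sd R_B\le2\beta$. So by induction~\eqref{eq:xi} holds at all positive heights, and $\sd R_B\le2\beta\le1$ at all heights.

Next let $Y_B=\nabla\phi_B+\nabla R_B$ and $W_B=|B|\,|Y_B|^2$. The vector $\nabla\phi_B$ is the average of the $\nabla\phi_{B'}$ over the children. Hence $Y_B=(1+\psi'(\xi_B))\overline Y_B$. The vectors $Y_{B'}$ of different children have disjoint supports, so
\begin{equation}\label{eq:rec}
 W_B=g_B\overline W_B,\qquad g_B=(1+\psi'(\xi_B))^2\le4 .
\end{equation}
At height $0$, $W_B$ is the number of points in $B$ divided by $|B|$. By~\eqref{eq:exp}, its moments are bounded independently of $\Lambda$ and $k$. By~\eqref{eq:rec}, each $W_B$ is a local function of $B$. We must show that $\E W_B\le CM^{-\delta h}$ at height $h$.

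For general $\alpha>0$, take $\psi(s)=-\frac m{4\pi}\sin2\pi s$, and take $M$ so large that $\eta\le m^2/200$. By~\eqref{eq:xi},
\[
 \E g_B\le1-m(m-2\pi\eta)+\frac{m^2}4\le1-\frac{m^2}2 .
\]
Let $a_h$ and $b_h$ be the maxima of $\E W_B$ and $\|W_B\|_2$ at height $h$. At height $h+1$ we have $\E\overline W_B\le a_h$, and $\sd\overline W_B\le\eta b_h$ by Lemma~\ref{lem:var}. So~\eqref{eq:rec} gives
\[
 a_{h+1}\le\Big(1-\frac{m^2}2\Big)a_h+4\eta b_h,\qquad b_{h+1}\le4a_h+4\eta b_h .
\]
Consequently
\[
 a_{h+1}+\frac{m^2}{16}b_{h+1}\le\Big(1-\frac{m^2}4\Big)a_h+8\eta b_h
 \le\Big(1-\frac{m^2}4\Big)\Big(a_h+\frac{m^2}{16}b_h\Big).
\]
This proves~\eqref{eq:corr} with $\delta$ defined by $M^{-\delta}=1-m^2/4$.

Finally, let $\delta<1$ be given. Choose a power $r\ge2$ of $2$ with $1-1/r>\delta$, and then $M\ge32$ with $8C_rM^{1/r-1}\le M^{-\delta}$. Take $\psi$ with $\psi'=-1$ on $[-\frac18,\frac18]$. Then $g_B=0$ unless $\dist(\xi_B,\Z)>\frac18$. By~\eqref{eq:xi} and Chebyshev's inequality, $\|g_B\|_2\le48\beta$.

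Let $v_h$ be the maximum of $\|\overline W_B\|_r$ at height $h\ge1$. At that height, $\E W_B\le48\beta v_h$ and $\|W_B\|_r\le4v_h$. Lemma~\ref{lem:ros} now gives
\[
 v_{h+1}\le C_r\big(48\beta+4M^{1/r-1}\big)v_h .
\]
Since $\beta\to0$ as $\alpha\to1$, the factor is at most $M^{-\delta}$ when $\alpha$ is close enough to $1$.
\end{proof}

\begin{theorem}\label{thm:upper}
Let $V$ be bounded, let $n\ge1$, and suppose that $\alpha=|\pi_n(0)|>0$. There are $\delta=\delta(\alpha)>0$ and $C=C(\alpha,n,\delta)$ such that, for $N=n\Lambda+k$ with $|k|\le\Lambda/2$,
\begin{equation}
 \gamma_{N,\Lambda}\le CN\Big(\frac{|k|+1}{\Lambda}\Big)^{\delta},\qquad
 D_{N,\Lambda}\le C\Big(\frac{|k|+1}{\Lambda}\Big)^{\delta}.
\end{equation}
Any given $\delta<1$ can be used when $\alpha$ is close enough to $1$.
\end{theorem}

\begin{proof}
Fix an integer $J_1\ge J_0$ with $2\pi\sqrt{2/J_1}\le(1-\alpha)/2$. Divide the circle into $J=J_1(|k|+1)$ arcs $B$ of length $L=\Lambda/J=1/(J_1\eps)$. If $L<\ell_0$, then $\eps$ is bounded below, and the elementary bounds $\gamma_{N,\Lambda}\le N/(1-\alpha^2)$ and $D_{N,\Lambda}\le1$ suffice.

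Otherwise let $R=\frac{2\pi}J\sum_BR_B$. The vector with components $1+\partial_{\theta_j}R$ is $L\sum_B(\nabla\phi_B+\nabla R_B)$, and the terms of this sum have disjoint supports. Since $\Lambda\le2N$, Lemma~\ref{lem:corr} gives
\begin{equation}\label{eq:energy}
 \E\sum_j(1+\partial_{\theta_j}R)^2\le CJL^{1-\delta}=C\Lambda L^{-\delta}\le C'N\eps^\delta .
\end{equation}
This is the bound on the mobility.

The left side of~\eqref{eq:energy} also equals $\calE(F)$ for $F=e^{iR}\det U$. By Lemma~\ref{lem:var}, $\sd R\le2\pi\sqrt{2/J}$. With~\eqref{eq:det}, this gives $|\E F|\le\alpha+\sd R\le(1+\alpha)/2$. Hence $\Var F=1-|\E F|^2\ge(1-\alpha)/2$, and the bound on the gap follows.
\end{proof}

The slowdown can be seen in ordinary observables. For the CUE, the correlation of $\tr U$ at times $0$ and $\tau$ is $e^{-N\tau}$. When $N=n\Lambda$, formula~\eqref{eq:CD} gives $\Var\tr U=1-\alpha^2$, so the trace still fluctuates. It no longer moves on the time scale $1/N$.

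\begin{cor}
Let $V$ be smooth, let $N=n\Lambda$ with $n$ fixed and $\alpha>0$, and let $\delta$ be as in Theorem~\ref{thm:upper}. Run~\eqref{eq:dbm} in equilibrium. If $N\to\infty$ and $\tau=o(N^{\delta-1})$, then for every Lipschitz function $f$ on the unit circle,
\[
 \E\,|\tr f(U_\tau)-\tr f(U_0)|^2\to0 .
\]
\end{cor}

\begin{proof}
We may assume that $f$ is real, and we regard it as a function of $x$. Fix $J\ge J_0$ and divide the circle into $J$ arcs of length $L=\Lambda/J$. For large $N$ they are in the range~\eqref{eq:range}. Let $\tilde f$ be the piecewise linear interpolation of $f$ at their endpoints, and let $f_B=O(1/J)$ be the increment of $f$ across $B$. Set
\[
 F=\sum_j\tilde f(x_j)+\sum_Bf_BR_B .
\]
Then $\nabla F=\sum_Bf_B(\nabla\phi_B+\nabla R_B)$, so $\calE(F)\le C\Lambda L^{-\delta}$. The difference $\tr f(U)-F$ is a sum of local functions of the $J$ arcs. By~\eqref{eq:linvar} and~\eqref{eq:corr}, each has variance $O(J^{-2})$. So the difference has variance $O(1/J)$ by Lemma~\ref{lem:var}.

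A stationary reversible process satisfies $\E|F(\tau)-F(0)|^2\le2\tau\calE(F)$. The expectation in the statement is therefore at most $C(J^{-1}+\tau N^{1-\delta}J^\delta)$. We let $N\to\infty$ and then $J\to\infty$.
\end{proof}

\subsection{Lower bounds for the mobility}

The next theorem shows that the mobility can vanish only when $N/\Lambda$ approaches an integer, and that it then vanishes no faster than a power. It needs no assumption on $\alpha$.

\begin{theorem}\label{thm:lower}
Let $1\le w\le T$, let $N,\Lambda\ge3$, and suppose that $N/\Lambda\le\rho_0$. There is $c=c(T,\rho_0)>0$ such that
\begin{equation}
 D_{N,\Lambda}\ge c\Big(\dist\Big(\frac N\Lambda,\Z\Big)+\frac1\Lambda\Big)^2 .
\end{equation}
\end{theorem}

\begin{proof}
Let $F$ be a real symmetric Lipschitz function on $(\R/\Lambda\Z)^N$. Set $G(\bx)=x_1+\dots+x_N+F(\bx)$ on $\R^N$, and $\mathcal D=\E|\nabla G|^2$. Then $ND_{N,\Lambda}$ is the infimum of $\mathcal D$ over $F$. The constants $C$ below depend only on $T$ and $\rho_0$.

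For $i=0,\dots,\Lambda-1$, let $\nu_i$ be the number of points in the arc $I_i=(i,i+2)$. Evaluate $G$ at the representatives of the points in $(i,i+\Lambda]$, and subtract the conditional expectation given the points outside $I_i$. Call the result $G_i$. Moving a point within $I_i$ changes $G$ and $G_i$ by the same amount.

Given the points outside $I_i$, the ordered points inside lie in a simplex of diameter $2\sqrt{\nu_i}$. Their density is a log-concave function times a factor between $1$ and $T^{\nu_i}$. A log-concave probability measure on a convex set of diameter $d$ has Poincar\'e constant at most $d^2/\pi^2$ \cite{FNT}. So the conditional law has Poincar\'e constant at most $\nu_iT^{\nu_i}$. With $b=3T$, it follows that
\begin{equation}\label{eq:local}
 \sum_i\mathcal D_i\le2\mathcal D,\qquad \mathcal D_i:=\E\big[\nu_ib^{-\nu_i}G_i^2\big].
\end{equation}
In particular $\sum_i\sqrt{\mathcal D_i}\le\sqrt{2\Lambda\mathcal D}$. We now test $G$ against two stationary currents.

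The first current moves the points by one period. Let
\[
 \Psi(\bx)=\text{const}\cdot\prod_{j<l}\sin\frac{\pi(x_j-x_l)}\Lambda\prod_j\sqrt{w(x_j)},
\]
normalized so that $\Psi^2$ is the density of the points. The first product is a multiple of $\det(e^{2\pi ipx_j/\Lambda})$, where $p=-\frac{N-1}2,\dots,\frac{N-1}2$. Let $\be_j$ be the coordinate vectors. Since $w$ has period one,
\[
 \sum_j\Psi(\bx+\be_j)=\sum_j\Psi(\bx-\be_j)=s\Psi(\bx),\qquad
 s=\sum_pe^{2\pi ip/\Lambda}=\frac{\sin(\pi N/\Lambda)}{\sin(\pi/\Lambda)} .
\]
Consequently
\begin{equation}\label{eq:flux}
 \sum_j\int_{(\R/\Lambda\Z)^N}\Psi(\bx)\Psi(\bx+\be_j)\big(G(\bx+\be_j)-G(\bx)\big)\,d\bx=s,
\end{equation}
because the terms containing $F$ cancel after a change of variables.

On the set $x_j\in(i,i+1)$ we may replace $G$ by $G_i$ in~\eqref{eq:flux}, and there $\nu_i(\bx+\be_j)=\nu_i(\bx)$. We apply the Cauchy--Schwarz inequality to each of the two terms, keeping $G_i$ together with the factor $\Psi$ that has the same argument. This gives
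\[
 |s|\le2\sum_i\big(\E[\nu_ib^{\nu_i}]\big)^{1/2}\sqrt{\mathcal D_i}\le C\sqrt{\Lambda\mathcal D},
\]
by~\eqref{eq:exp} and $\E\nu_i=2N/\Lambda$. Since $|s|\ge\frac2\pi\Lambda\dist(N/\Lambda,\Z)$, we obtain $D_{N,\Lambda}\ge c\dist(N/\Lambda,\Z)^2$.

The second current carries one point around the circle. Let $\E'$ denote the expectation for the ensemble of $N-1$ points $\by$ with the same weight. Set
\[
 q(x)=\frac{w(x)}{h}\prod_l|z(x)-z(y_l)|^2,\qquad q_i=\int_i^{i+1}q(x)\,dx,
\]
where $h\le T\Lambda$ is the squared norm in $L^2(w\,dx)$ of the monic orthogonal polynomial of degree $N-1$. For a symmetric function $\Phi$ and an arc $I$ we have $\E\sum_{x_j\in I}\Phi(\bx)=\E'\int_I\Phi(\by,x)q(x)\,dx$.

Fix $\by$ and consider the averages $q_i^{-1}\int_i^{i+1}G(\by,x)q(x)\,dx$. They increase by $\Lambda$ as $i$ goes from $0$ to $\Lambda$. In the step from $i$ to $i+1$ we may replace $G$ by $G_i$. Let $\nu_i'$ be the number of points of $\by$ in $I_i$. Taking $\E'$ and applying the Cauchy--Schwarz inequality, we get
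\begin{equation}\label{eq:loop}
 \Lambda\le\sum_i\sum_{j=i}^{i+1}\big(\E'[b^{\nu_i'+1}/q_j]\big)^{1/2}\sqrt{\mathcal D_i}.
\end{equation}
We claim that each expectation here is at most $C\Lambda^2$. Then~\eqref{eq:local} and~\eqref{eq:loop} give $\mathcal D\ge c/\Lambda$. Hence $D_{N,\Lambda}\ge c/\Lambda^2$, and the theorem follows.

To prove the claim, let $x_*=j+\frac12$ and $a=e^{-1/\Lambda}z(x_*)$. For all $y$,
\[
 \log|z(y)-a|^2-\int_j^{j+1}\log|z(x)-z(y)|^2dx\le\frac{C}{1+d(y,x_*)^2}.
\]
Indeed, for $d(y,x_*)\le2$ both terms are $-2\log\Lambda+O(1)$. For larger distances we use the midpoint rule and the bound $|z(y)-a|^2\le|z(y)-z(x_*)|^2+\Lambda^{-2}$. By Jensen's inequality, and because $I_i$ lies within distance $2$ of $x_*$,
\begin{equation}\label{eq:jensen}
 \frac{b^{\nu_i'}}{q_j}\le h\prod_l\frac{1+g(y_l)}{|z(y_l)-a|^2},\qquad g(y)=\frac C{1+d(y,x_*)^2}.
\end{equation}

The quantity $\E'\prod_l|z(y_l)-a|^{-2}$ is a ratio of two Gram determinants in $L^2(w\,dx)$. The denominator is that of $1,\dots,z^{N-3},z^{N-2}$. After a unitriangular change of basis, the numerator is that of
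\begin{equation}\label{eq:basis}
 1,\ z,\ \dots,\ z^{N-3},\ (z-a)^{-1}.
\end{equation}
So it is the ratio of the squared distances of the two last elements from the span of $1,\dots,z^{N-3}$. This is at most $T/(1-|a|^2)\le T\Lambda$.

Reweighting $\E'$ by $\prod_l|z(y_l)-a|^{-2}$ gives the determinantal process whose kernel projects onto $\sqrt w$ times the span of~\eqref{eq:basis}. Its density at $x$ is the supremum of $w(x)|f(x)|^2/\int|f|^2w$ over that span. The functions~\eqref{eq:basis} are orthogonal in $L^2(dx)$, so this density is at most $\frac T\Lambda\big(N-2+\frac{1+|a|}{1-|a|}\big)\le C$. By~\eqref{eq:exp} for this process, the reweighted expectation of $\prod_l(1+g(y_l))$ is at most $C$. Hence the expectation of~\eqref{eq:jensen} is at most $Ch\Lambda\le C\Lambda^2$, as claimed.
\end{proof}

\section{Example}

We apply the results to the potential
\begin{equation}\label{eq:cos}
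 V(e^{i\theta})=-t\cos\theta,\qquad t>0,
\end{equation}
whose equilibrium properties are worked out in \cite[Section 2]{Baik}. By Heine's formula,
\begin{equation}
 \alpha=\frac{\big|\int\overline{\det U}\,e^{t\operatorname{Re}\tr U}dU\big|}{\int e^{t\operatorname{Re}\tr U}dU},
\end{equation}
where $dU$ is the Haar measure on the $n\times n$ unitary matrices. For $n=1$ this is the ratio of Bessel functions $I_1(t)/I_0(t)$.

Expand the exponential in the numerator. Each integral $\int\overline{\det U}\,(\tr U)^a(\overline{\tr U})^b\,dU$ is the multiplicity of the determinant in a representation, so it is nonnegative. It equals $1$ for $(a,b)=(n,0)$. Hence $\alpha>0$ for every $n$ and every $t>0$. As $t\to\infty$ with $n$ fixed, the measure concentrates at the identity matrix, so $\alpha\to1$. Theorems~\ref{thm:upper} and~\ref{thm:lower} give the following.

\begin{cor}
Let $V$ be given by~\eqref{eq:cos}.
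\begin{enumerate}
\item[(a)] Suppose that $N\to\infty$ and $N/\Lambda\to\rho\in(0,\infty)$. If $\rho$ is an integer, then $D_{N,\Lambda}\to0$. Otherwise $\liminf D_{N,\Lambda}>0$.
\item[(b)] For every $n\ge1$ and $t>0$ there are $\delta>0$ and $C$ such that $\gamma_{N,\Lambda}\le CN^{1-\delta}$ whenever $N=n\Lambda$. Any given $\delta<1$ can be used if $t\ge t_0(n,\delta)$.
\end{enumerate}
\end{cor}

The amplitude $t$ is fixed in these statements. The barrier faced by one eigenvalue therefore has bounded height, and the loss of a power of $N$ is a collective effect.

We finally note that convergence to the sine kernel does not restore fast relaxation. Theorem~4 of \cite{Baik} concerns weights such as $\exp(\frac N\Lambda t\cos\Lambda\theta)$ with $N/\Lambda=n\to\infty$, and it gives the sine kernel in the limit. For each $n$ we can apply part (b) with amplitude $nt$ and choose $\Lambda=\Lambda_n$ so large that $\gamma_{N,\Lambda}\le N/n$. Along this sequence the local statistics converge to those of the CUE, while the spectral gap is $o(N)$.

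\end{document}
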